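\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{rem}{\bf Remark}
\newtheorem{prop}{\bf Proposition}
\newtheorem{assum}{\bf Assumption}
\newtheorem{defn}{\bf Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\T}{^{\top}}

\title{\LARGE \bf Necessary and Sufficient Gain Conditions for a Velocity-Aided\\ Attitude Observer with Intermittent Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines all the positive gains for which the hybrid velocity-aided attitude observer of Wang and Tayebi is almost globally asymptotically stable under every schedule with velocity sampling intervals in $[T_m,T_M]$. We assume exact measurements and two non-collinear reference directions, gravity included. The vector measurements may be asynchronous, with bounded gaps. The known sufficient matrix inequality is replaced by a necessary and sufficient condition. If $T_m>0$ and the velocity gain is below one, the condition is a trace test on explicit periodic schedules, with a margin that decays geometrically in the largest period tested. In the remaining cases, including $T_m=0$, it is an explicit bound on $T_M$. We also show that no polynomial matrix inequality of fixed size is exact. Finally, with a modified innovation term, the same condition is necessary and sufficient for global exponential stability, and the attitude estimate remains continuous.
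\end{abstract}

\section{Introduction}
The attitude of a vehicle is usually estimated by combining a gyroscope with body-frame observations of known directions. These observations can be processed algebraically \cite{wahba,shuster} or fed to an observer on $SO(3)$, such as the complementary filter \cite{mahony}, which is almost globally asymptotically stable (AGAS). When the vehicle accelerates, the accelerometer no longer indicates the vertical, and a velocity sensor is used to recover it. For continuous body-frame velocity measurements, almost global observers on $SO(3)$ \cite{hua} and global observers in a larger Euclidean space \cite{martin} are available. A recent extension to Pitot measurements is given in \cite{pitot}.

Velocity and direction sensors, however, deliver their data slowly and irregularly. Sampled vector measurements were treated in \cite{khosravian,berkane19}. Wang and Tayebi \cite{WT21} designed a constant-gain hybrid observer that also uses sampled velocity and produces a continuous attitude estimate. Their main result \cite[Theorem 2]{WT21} gives AGAS if all the samples are synchronous, the sampling intervals lie in $[T_m,T_M]$ with $T_m>0$, and a parametric linear matrix inequality (LMI) is feasible. Its proof requires a weighting matrix with distinct eigenvalues, and the authors note the difficulty of finding suitable gains. Their later work \cite{WT23} allows multi-rate sampling and achieves global asymptotic stability, but it has no velocity channel. This is the channel in which the gains and the sampling intervals interact.

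That interaction is a stability problem under arbitrary switching. LMIs give sufficient conditions for such problems \cite{ferrante}, while general exact characterizations rely on the joint spectral radius \cite{jungers} or on set iterations \cite{fiacchini}. For planar systems in continuous time, the worst switching law is known \cite{holcman}. In discrete time, even pairs of $2\times2$ matrices are only partly understood. For instance, the classification in \cite{laskawiec} does not cover pairs with positive determinants in which a matrix has non-real eigenvalues, and such pairs occur here.

In this paper, we give a necessary and sufficient condition on the gains for AGAS of the observer of \cite{WT21}, with exact measurements and bounded sampling gaps (Theorem \ref{thm:main}). The result allows asynchronous sensors, $T_m=0$ and repeated eigenvalues. It also provides exponential convergence and identifies the exceptional initial attitudes. The main step shows that, in a suitable area coordinate, the worst sampling law is a contracted rotation of a circle. We then compare the condition with the LMI, which can underestimate the admissible sampling interval by a factor of three, and we correct the explicit tuning rule of \cite[Proposition 2]{WT21}. Lastly, we modify the innovation term to obtain global exponential stability under the same condition (Theorem \ref{thm:global}).

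\section{Preliminaries}
\subsection{Notations and Definitions}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, $e_i$ for the standard basis vectors, and $\lambda_m(\cdot)$ for the smallest eigenvalue of a symmetric matrix. A matrix is Schur if its eigenvalues lie in the open unit disc. For $x\in\mathbb{R}^3$, the matrix $x^\times$ is defined by $x^\times y=x\times y$. For $X\in\mathbb{R}^{3\times3}$, the vector $\psi(X)$ is defined by $\psi(X)^\times=(X-X\T)/2$. Thus,
\begin{equation}\label{eq:psi}
2\psi(xy\T)=y\times x,\qquad \tr(Xx^\times)=-2x\T\psi(X).
\end{equation}
The rotation angle of $R\in SO(3)$ is $\vartheta(R)\in[0,\pi]$, and $|R|_I:=\sin(\vartheta(R)/2)=\|I_3-R\|_F/\sqrt8$. One has $2|R|_I\le\vartheta(R)\le\pi|R|_I$ and $\vartheta(R_1R_2)\le\vartheta(R_1)+\vartheta(R_2)$. A unit quaternion $u=(\eta,\epsilon)\in\mathbb{R}\times\mathbb{R}^3$ represents the rotation
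\[
\mathcal{R}(u)=(\eta^2-\|\epsilon\|^2)I_3+2\epsilon\epsilon\T+2\eta\epsilon^\times ,
\]
with $|\mathcal{R}(u)|_I=\|\epsilon\|$ and $\tr(\mathcal{R}(u)\T\mathcal{R}(u'))=4(u\T u')^2-1$.

\subsection{Joint Spectral Radius}
The joint spectral radius of two square matrices $M_1,M_2$ is
\[
\chi=\lim_{n\to\infty}\ \max_{i_1,\dots,i_n\in\{1,2\}}\|M_{i_n}\cdots M_{i_1}\|^{1/n}.
\]
Every product of $n$ factors has spectral radius at most $\chi^n$. We will use Barabanov's theorem \cite{barabanov,wirth}.

\begin{lem}\label{lem:bar}
If two real $2\times2$ matrices $M_1,M_2$ have no common invariant line in $\mathbb{R}^2$, then there is a norm $|\cdot|_*$ such that $\max\{|M_1z|_*,|M_2z|_*\}=\chi|z|_*$ for all $z\in\mathbb{R}^2$.
\end{lem}

\section{Problem Statement}
Consider a rigid body with attitude $R\in SO(3)$ and inertial velocity $v\in\mathbb{R}^3$, governed by
\begin{equation}\label{eq:plant}
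\dot R=R\omega^\times,\qquad \dot v=g+Ra.
\end{equation}
The gravity vector $g$ is known. The angular velocity $\omega$ and the apparent acceleration $a$ are locally bounded, measurable and available at all times. The velocity $v_m=R\T v$ is measured at instants $t_k$, $k\ge1$. For $i=1,\dots,N$, with $N\ge1$, the vector $b_i=R\T r_i$ is measured at instants $t_k^i$, where $r_i$ is known and constant. All measurements are free of noise and bias. Fix $0\le T_m\le T_M\le T_r$ with $T_M>0$.

\begin{defn}
A \emph{schedule} is a family of strictly increasing unbounded sequences $\{t_k\},\{t_k^i\}$ with $t_1\in[0,T_M]$, $t_1^i\in[0,T_r]$ and
\[
\tau_k:=t_{k+1}-t_k\in[T_m,T_M],\qquad t^i_{k+1}-t^i_k\le T_r .
\]
It is \emph{synchronous} if $t_k^i=t_k$ for all $i$ and $k$.
\end{defn}

We study the observer of \cite{WT21}, in which we let each correction occur when its own measurement arrives. Its flow is
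\begin{subequations}\label{eq:obs}
\begin{align}
\dot{\hat R}&=\hat R(\omega+k_o\hat R\T\sigma_R)^\times, &
\dot{\hat g}&=k_o\sigma_R^\times\hat g,\\
\dot{\hat v}&=k_o\sigma_R^\times\hat v+\hat g+\hat Ra, &
\dot{\hat r}_i&=k_o\sigma_R^\times\hat r_i,
\end{align}
and its only jumps are
\begin{align}
\hat v^+&=\hat v+k_v(\hat Rv_m-\hat v), && t=t_k,\\
\hat g^+&=\hat g+k_g(\hat Rv_m-\hat v), && t=t_k,\\
\hat r_i^+&=\hat r_i+k_r(\hat Rb_i-\hat r_i), && t=t_k^i,
\end{align}
\end{subequations}
where $k_o,k_v,k_g,k_r>0$. With $r_{N+1}:=g$, $\hat r_{N+1}:=\hat g$ and weights $\rho_i\ge0$, the innovation term is
\begin{equation}\label{eq:sigma}
\sigma_R=\sum_{i=1}^{N+1}\rho_i\,\hat r_i\times r_i=2\psi(B),\quad
B:=\sum_{i=1}^{N+1}\rho_ir_i\hat r_i\T .
\end{equation}

\begin{assum}\label{as:Q}
Two of the vectors $r_1,\dots,r_{N+1}$ are non-collinear and have positive weights.
\end{assum}

Let $Q:=\sum_{i=1}^{N+1}\rho_ir_ir_i\T$ and $\bar Q:=\tr(Q)I_3-Q$. Since $x\T\bar Qx=\sum_i\rho_i\|r_i\times x\|^2$, Assumption \ref{as:Q} means that $\bar Q>0$.

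Define the errors $\tilde R=R\hat R\T$, $\tilde v=v-\tilde R\hat v$, $\tilde r_i=r_i-\tilde R\hat r_i$ and $\tilde g=\tilde r_{N+1}$, and let $\zeta=(\tilde v,\tilde g,\tilde r_1,\dots,\tilde r_N)$. The observer is \emph{AGAS for a schedule} if $(\tilde R,\zeta)=(I_3,0)$ is Lyapunov stable and attracts all initial errors outside a set of measure zero. This set may depend on the schedule, just as it depends on the input in the almost global input-to-state stability used in \cite{WT21}. The solutions of the virtual timer in \cite{WT21} correspond to the synchronous schedules with $T_m>0$. Our objective is to find all the gains for which the observer is AGAS for every schedule.

\section{Main Results}
\subsection{Error Dynamics}
For any innovation term $\sigma_R$, equations \eqref{eq:plant} and \eqref{eq:obs} give
\begin{subequations}\label{eq:err}
\begin{gather}
\dot{\tilde R}=-k_o\tilde R\sigma_R^\times,\quad \dot{\tilde v}=\tilde g,\quad \dot{\tilde g}=0,\quad \dot{\tilde r}_i=0,\\
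\tilde v^+=\beta\tilde v,\quad \tilde g^+=\tilde g-k_g\tilde v\quad\text{at }t_k,\\
\tilde r_i^+=(1-k_r)\tilde r_i\quad\text{at }t_k^i,\quad i\le N,
\end{gather}
\end{subequations}
where $\beta:=1-k_v$. Hence, as observed in \cite{WT21}, $\zeta$ obeys a linear system that does not depend on $\tilde R$. Moreover,
\begin{equation}\label{eq:B}
B=(Q-E)\tilde R,\qquad E:=\textstyle\sum_{i=1}^{N+1}\rho_ir_i\tilde r_i\T .
\end{equation}

\begin{prop}\label{prop:att}
Consider \eqref{eq:err} with \eqref{eq:sigma} under Assumption \ref{as:Q}. Suppose that there are $c,\lambda>0$ such that
\begin{equation}\label{eq:zeta}
\|\zeta(t)\|\le ce^{-\lambda t}\|\zeta(0)\|
\end{equation}
for every schedule and every solution. Let $0<\mu<\min\{\lambda,k_o\lambda_m(\bar Q)\}$. Then:
\begin{itemize}
\item[1)] The equilibrium $(I_3,0)$ is locally exponentially stable, uniformly over the schedules.
\item[2)] For each schedule and each $\zeta(0)$, there is $R_*\in SO(3)$ such that $|\tilde R(t)|_I=O(e^{-\mu t})$ if $\vartheta(R_*\T\tilde R(0))<\pi$, and $|\tilde R(t)|_I\to1$ otherwise.
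\item[3)] The observer is AGAS for every schedule.
\end{itemize}
\end{prop}
\begin{proof}
See Appendix \ref{app:att}.
\end{proof}

The proof lifts the attitude error to a linear system by means of Davenport's matrix \cite{shuster}. For the unperturbed complementary filter, explicit solutions were obtained in \cite{berkane18}.

It remains to decide when \eqref{eq:zeta} holds. Fix one of the three coordinates, and let $x_{k-1}$ and $x_k$ be that coordinate of $\tilde g$ just before and just after $t_k$. The same coordinate of $\tilde v$ just before $t_k$ is $(x_{k-1}-x_k)/k_g$. Therefore, $z_k:=[x_k,x_{k-1}]\T$ is a fixed invertible linear function of the errors in that coordinate before the jump, and \eqref{eq:err} yields
\begin{equation}\label{eq:z}
z_{k+1}=M(\tau_k)z_k,\quad
M(\tau):=\begin{bmatrix}1+\beta-k_g\tau&-\beta\\1&0\end{bmatrix}.
\end{equation}

\subsection{Exact Condition on the Gains}
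We first consider $k_v<1$ and $T_m>0$. For integers $n\ge1$, $1\le p\le n$ and $0\le m\le n$, let $W_{n,p,m}:=M_{n-1}\cdots M_1M_0$, where
\begin{equation}\label{eq:W}
M_j=\begin{cases}M(T_M),&(jp\bmod n)<m,\\ M(T_m),&\text{otherwise}.\end{cases}
\end{equation}
This is the transition matrix over one period of a periodic sampling pattern. For $L\ge1$, define
\begin{equation}\label{eq:D}
D_L:=\max_{n\le L}\ \max_{p,m}\ \frac{|\tr W_{n,p,m}|}{1+\beta^n}.
\end{equation}
The maximum involves only $O(L^3)$ products.

\begin{prop}\label{prop:trace}
Let $0<k_v<1$ and $T_m>0$, and let $\chi$ be the joint spectral radius of $M(T_m)$ and $M(T_M)$.
\begin{itemize}
\item[1)] If $\chi<1$, then $D_L\le1-\frac12(1-\chi)^2$ for all $L$.
\item[2)] If $\chi\ge1$, then $D_L\ge\frac12(\chi+\chi^{-1})(1-4\beta^L)$ for all $L$, and for some schedule a solution of \eqref{eq:z} does not tend to zero.
\end{itemize}
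\end{prop}
\begin{proof}
See Appendix \ref{app:trace}.
\end{proof}

The idea of studying the circle map induced by a Barabanov norm is due to Kozyakin \cite{kozyakin07}. Here, the two matrices have equal determinants and agree on a line. This allows us to conjugate that map to a contracted rotation, a class of maps studied for instance in \cite{laurent}, and leads to the margin $4\beta^L$.

We next consider $k_v<1$ and $T_m=0$. Define polynomials in $q$ by
\begin{equation}\label{eq:w}
\begin{gathered}
w_0=1,\qquad w_1=1-q/k_v,\\
w_{n+1}=(1+\beta-q)w_n-\beta w_{n-1}.
\end{gathered}
\end{equation}

\begin{prop}\label{prop:zero}
Let $0<k_v<1$ and $T_m=0$. There is a smallest $q>0$, denoted by $q^*(k_v)$, such that $w_n(q)=-1$ for some $n$. Moreover:
\begin{itemize}
\item[1)] If $k_gT_M<q^*(k_v)$, there are a norm and $\lambda>0$ such that $|M(\tau)z|_*\le e^{-\lambda\tau}|z|_*$ for all $z$ and all $\tau\in[0,T_M]$.
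\item[2)] If $k_gT_M\ge q^*(k_v)$, then for some schedule a solution of \eqref{eq:z} does not tend to zero. If the inequality is strict, then for some periodic schedule a solution diverges exponentially.
\item[3)] One has $q^*(k_v)=2k_v$ for $\frac12\le k_v<1$, and $q^*(k_v)=1-\sqrt{1-2k_v}$ for $0.36\le k_v\le\frac12$.
\end{itemize}
\end{prop}
\begin{proof}
See Appendix \ref{app:zero}.
\end{proof}

The main result combines these cases with the case $k_v\ge1$.

\begin{thm}\label{thm:main}
Consider the observer \eqref{eq:obs}--\eqref{eq:sigma} with $k_o,k_v,k_g,k_r>0$ under Assumption \ref{as:Q}. The following statements are equivalent:
\begin{itemize}
\item[a)] The observer is AGAS for every schedule.
\item[b)] The observer is AGAS for every synchronous schedule.
\item[c)] One has $k_r<2$, and one of the following holds:
\begin{itemize}
\item[c1)] $k_v\ge1$ and $k_gT_M<4-2k_v$;
\item[c2)] $k_v<1$, $T_m>0$, and $D_L<1-4(1-k_v)^L$ for some $L\ge1$;
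\item[c3)] $k_v<1$, $T_m=0$, and $k_gT_M<q^*(k_v)$.
\end{itemize}
\end{itemize}
If c) holds, then \eqref{eq:zeta} and all the conclusions of Proposition \ref{prop:att} hold. If c) fails, there is a synchronous schedule for which the errors fail to converge from almost every initial condition.
\end{thm}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\begin{rem}
To test c2), one increases $L$ until either $D_L<1-4\beta^L$ or $D_L\ge1$. In the second case, some $W_{n,p,m}$ has an eigenvalue of modulus at least one, and \eqref{eq:W} exhibits a periodic schedule for which AGAS fails. By Proposition \ref{prop:trace}, one of the two cases occurs as soon as $4\beta^L<(1-\chi)^2/(2+\chi^2)$. For fixed $k_v$, the required $L$ is thus logarithmic in $1/|1-\chi|$. In the borderline case $\chi=1$, the test never accepts the gains, but it need not terminate.
\end{rem}

We now compare Theorem \ref{thm:main} with \cite[Theorem 2]{WT21}. Let $\Phi(\tau)$ be the transition matrix of $\zeta$ over a synchronous jump followed by a flow of length $\tau$. The gain condition in \cite{WT21} is the existence of $P=P\T>0$ such that
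\begin{equation}\label{eq:lmi}
\Phi(\tau)\T P\Phi(\tau)-P<0,\qquad\forall\tau\in[T_m,T_M].
\end{equation}

\begin{prop}\label{prop:lmi}
Let $0<k_v<1$.
\begin{itemize}
\item[1)] If \eqref{eq:lmi} is feasible, then $k_g(T_M-T_m)<2k_v$.
\item[2)] If, for fixed gains and $T_M$, \eqref{eq:lmi} is feasible for arbitrarily small $T_m>0$, then $k_gT_M\le2k_v^2/(2-k_v)$.
\item[3)] For $T_M=1$, the set of triples $(k_v,k_g,T_m)$ satisfying c2) is not semialgebraic.
\end{itemize}
\end{prop}
\begin{proof}
See Appendix \ref{app:lmi}.
\end{proof}

For example, if $k_v=\frac12$, $k_r<2$ and $\frac13<k_gT_M<1$, the observer is AGAS for every schedule and every $T_m\ge0$, whereas \eqref{eq:lmi} is infeasible for all small $T_m$. By item 3) and the Tarski--Seidenberg theorem, no finite system of matrix inequalities that is polynomial in the gains, $T_m$, $T_M$, $\tau$ and finitely many unknowns can be equivalent to c). For the same reason, $L$ cannot be bounded independently of the parameters. An analogous obstruction for general pairs of matrices is due to Kozyakin \cite{kozyakin90}.

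\subsection{Observer Design with Global Exponential Stability}
The exceptional initial attitudes can be removed without changing the gain condition. Choose any clock period $T>0$, and replace the innovation term in \eqref{eq:sigma} by $\sigma_R=\xi$. Between clock instants, $\dot\xi=-k_o\xi$. At $t=0,T,2T,\dots$, the state $\xi$ is reset to any $\xi^+$ such that
\begin{equation}\label{eq:xi}
\|\xi^+\|\le\pi,\quad \exp((\xi^+)^\times)\in\arg\max_{S\in SO(3)}\tr(BS\T).
\end{equation}
The maximization is Wahba's problem \cite{wahba}, which reduces to a symmetric $4\times4$ eigenvalue problem \cite{shuster}. As in \cite{WT23}, the additional jumps act on an auxiliary state, so that $\hat R$ remains continuous.

\begin{thm}\label{thm:global}
Consider \eqref{eq:obs} with positive gains, $\sigma_R=\xi$ and \eqref{eq:xi}, under Assumption \ref{as:Q}. Condition c) of Theorem \ref{thm:main} holds if and only if there are $\kappa,\mu>0$ such that
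\[
|\tilde R(t)|_I+\|\xi(t)\|+\|\zeta(t)\|\le\kappa e^{-\mu t}\big(|\tilde R(0)|_I+\|\zeta(0)\|\big)
\]
for every schedule, every solution and all $t>0$.
\end{thm}
\begin{proof}
See Appendix \ref{app:global}.
\end{proof}

\section{Numerical Examples}
The following examples can be checked by hand. In all of them, $0<k_r<1$.

\emph{Sampling limit.} The simulation in \cite{WT21} uses $k_v=0.7$ and $k_g=4$. By c3), the observer is AGAS for every schedule with $T_m=0$ if and only if $T_M<0.35$ s. By Proposition \ref{prop:lmi}, the LMI cannot certify $T_M\ge0.189$ s when $T_m$ is small.

\emph{Trace test.} Let $k_v=0.8$, $k_g=1$, $T_m=0.1$ and $T_M=1.7$. The LMI is infeasible by item 1) of Proposition \ref{prop:lmi}, and $k_gT_M>q^*(k_v)=1.6$. The upper left entries of the factors in \eqref{eq:W} are $c_j\in\{1.1,-0.5\}$. The traces for $n=1,2,3$ are $c_0$, $c_0c_1-2\beta$ and $c_0c_1c_2-\beta(c_0+c_1+c_2)$. Hence,
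\[
D_3=\max\left\{\tfrac{1.1}{1.2},\tfrac{0.95}{1.04},\tfrac{0.945}{1.008}\right\}=0.9375<0.968=1-4\beta^3,
\]
and the observer is AGAS for every schedule.

\emph{A correction.} It is stated in \cite[Proposition 2]{WT21} that \eqref{eq:lmi} is feasible whenever $0<k_v<1$ and $0<k_gT_M<1-\sqrt{1-k_v}$. The values $k_v=0.1$ and $k_gT_M=0.05$ satisfy this rule. However, \eqref{eq:w} with $q=0.05$ gives $w_1=0.5$, $w_2=0.025$, $w_3=-0.40375$, $w_4=-0.7694375$ and $w_5<-1.06$. Since $w_5(0)=1$, it follows that $q^*(0.1)<0.05$. By Proposition \ref{prop:zero}, the errors can diverge under a periodic schedule, which is admissible for all small $T_m>0$. The proof of that rule infers a common Lyapunov matrix from the Schur stability of each $\Phi(\tau)$, and this step fails. The sufficiency of \eqref{eq:lmi} is not affected.

\section{Conclusion}
For exact measurements and bounded sampling gaps, we characterized the positive gains that make the hybrid velocity-aided observer of \cite{WT21} AGAS for every schedule. The condition is the same for synchronous and asynchronous sensors, and it is strictly weaker than the LMI condition. It also characterizes global exponential stability of a modified observer with a continuous attitude estimate. Gyro bias, which couples the attitude error back into the linear subsystem, is not covered by this analysis.

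\appendix

\subsection{Proof of Proposition \ref{prop:att}}\label{app:att}
For $X\in\mathbb{R}^{3\times3}$, let $K(X)$ be the symmetric $4\times4$ matrix defined by $u\T K(X)u=\tr(X\mathcal{R}(u))$. It is linear in $X$, and
\begin{equation}\label{eq:KQ}
K(Q)=\tr(Q)I_4-2\diag(0,\bar Q).
\end{equation}
The kinematics $\dot{\tilde R}=\tilde R\Omega^\times$ lift to $\dot u=\frac12\Xi\Omega$, where
\[
\Xi=\begin{bmatrix}-\epsilon\T\\ \eta I_3+\epsilon^\times\end{bmatrix},\qquad \Xi\Xi\T=I_4-uu\T .
\]
Differentiating $u\T K(X)u=\tr(X\tilde R)$ for constant $X$ and arbitrary $\Omega$, and using \eqref{eq:psi}, gives $\Xi\T K(X)u=-2\psi(X\tilde R)$. By \eqref{eq:sigma}, \eqref{eq:err} and \eqref{eq:B}, we obtain
\[
\dot u=\tfrac{k_o}{2}(I_4-uu\T)K(Q-E(t))u .
\]
Adding a multiple of $I_4$ to $K$ does not change this equation. Hence, $u=y/\|y\|$, where $y(0)=u(0)$ and
\begin{equation}\label{eq:y}
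\dot y=\big(-k_o\diag(0,\bar Q)+H(t)\big)y,\quad H:=-\tfrac{k_o}{2}K(E).
\end{equation}
The matrix $H(t)$ depends only on the schedule and $\zeta(0)$. By \eqref{eq:zeta}, both $\|H(t)\|$ and $h(t):=\int_t^\infty\|H(s)\|ds$ are at most $c_1e^{-\lambda t}\|\zeta(0)\|$, with a uniform constant $c_1$.

Write $y=(y_0,\bar y)\in\mathbb{R}\times\mathbb{R}^3$. Since $\bar Q>0$, one has $\|y(s)\|\le e^{h(t)}\|y(t)\|$ for $s\ge t$. The first row of \eqref{eq:y} then gives
\begin{equation}\label{eq:y0}
|y_0(s)-y_0(t)|\le h(t)e^{h(t)}\|y(t)\|,\qquad s\ge t.
\end{equation}
For $\|y(0)\|=1$, variation of constants in the other rows gives
\begin{equation}\label{eq:ybar}
\|\bar y(t)\|\le c_2e^{h(0)}e^{-\mu t}\big(|\tilde R(0)|_I+\|\zeta(0)\|\big)
\end{equation}
with a uniform constant $c_2$.

If $|\tilde R(0)|_I\le\frac12$ and $\zeta(0)$ is so small that $h(0)e^{h(0)}\le\frac14$, then \eqref{eq:y0} implies $\|y(t)\|\ge\frac12$ for all $t$. Since $|\tilde R|_I=\|\bar y\|/\|y\|$, item 1) follows from \eqref{eq:ybar}.

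By \eqref{eq:y0} and linearity, $y_0(t)\to l\T y(0)$ for some $l\in\mathbb{R}^4$. To see that $l\ne0$, choose $t$ with $h(t)e^{h(t)}<1$ and apply \eqref{eq:y0} to the solution with $y(t)=e_1$. If $l\T u(0)\ne0$, then $\|y\|$ is bounded away from zero, and \eqref{eq:ybar} gives $|\tilde R(t)|_I=O(e^{-\mu t})$. If $l\T u(0)=0$, letting $s\to\infty$ in \eqref{eq:y0} gives $y_0(t)/\|y(t)\|\to0$, that is, $|\tilde R(t)|_I\to1$. This proves item 2) with $R_*=\mathcal{R}(l/\|l\|)$.

The set of initial errors that do not converge is Borel, by continuous dependence on the initial conditions. Its section at each $\zeta(0)$ is a surface in $SO(3)$. Item 3) follows from Fubini's theorem.

\subsection{Proof of Proposition \ref{prop:trace}}\label{app:trace}
Suppose that $\chi<1$. The eigenvalues $\mu_1,\mu_2$ of $W=W_{n,p,m}$ are real or complex conjugate, have modulus at most $\chi$, and have product $\beta^n$. Hence,
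\[
1+\beta^n\mp\tr W=(1\mp\mu_1)(1\mp\mu_2)\ge(1-\chi)^2 .
\]
Dividing by $1+\beta^n\le2$ proves item 1).

Suppose now that $\chi\ge1$. Since $\beta<1$, for all $n\ge1$,
\begin{equation}\label{eq:mean}
\frac{\chi^n+\beta^n\chi^{-n}}{1+\beta^n}\ge\frac{\chi^n+\chi^{-n}}2\ge\frac{\chi+\chi^{-1}}2 .
\end{equation}
If $T_m=T_M$, the eigenvalues of $M(T_M)$ are real, of the same sign, and of moduli $\chi$ and $\beta/\chi$. Item 2) then follows from \eqref{eq:mean} with $n=1$. We therefore assume that $T_m<T_M$. The inequality in item 2) is trivial if $4\beta^L\ge1$, so we fix $L$ with $4\beta^L<1$.

\emph{Step 1: The worst sampling law is a threshold law.} One has $M(T_m)-M(T_M)=\delta e_1e_1\T$ with $\delta:=k_g(T_M-T_m)>0$. A common invariant line would thus be a coordinate axis, but neither axis is invariant under $M(\tau)$. Let $|\cdot|_*$ be the norm given by Lemma \ref{lem:bar}, and let $\mathcal{B}$ be its unit ball.

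The function $f(x):=|[x,1]\T|_*$ is convex and tends to infinity as $|x|\to\infty$. Hence, $f(x+\delta)-f(x)$ is continuous and nondecreasing, and it takes both signs. For $z=[1,s]\T$ and $x=1+\beta-k_gT_M-\beta s$,
\[
|M(T_m)z|_*-|M(T_M)z|_*=f(x+\delta)-f(x).
\]
Consequently, there is $s^*\in\mathbb{R}$ such that $T_M$ attains the maximum in Lemma \ref{lem:bar} for slopes $s\ge s^*$, and $T_m$ attains it for $s\le s^*$. On the vertical line, the two matrices agree. Set $\tau(z)=T_M$ if the slope of $z$ lies in $[s^*,\infty]$, and $\tau(z)=T_m$ otherwise. Starting from any $a_0$ with $|a_0|_*=1$, the sequence
\begin{equation}\label{eq:orbit}
a_{l+1}=\chi^{-1}M(\tau(a_l))a_l
\end{equation}
satisfies $|a_l|_*=1$ for all $l$. Thus, $\chi^la_l$ is a solution of \eqref{eq:z} that does not tend to zero.

\emph{Step 2: An area coordinate.} To each line through the origin, assign the fraction $\theta\in[0,1)$ of the area of $\mathcal{B}$ that is swept when the line of slope $s^*$ is turned counterclockwise onto it. This identifies the set of lines with a circle of length one. If $\theta_v$ corresponds to the vertical line, the threshold law selects $T_M$ exactly on $[0,\theta_v]$.

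Let $F$ be the map of lines induced by \eqref{eq:orbit}. On each of $[0,\theta_v]$ and $[\theta_v,1)$, it comes from a single linear map, which preserves $|\cdot|_*$ on these lines and has determinant
\[
d:=\beta/\chi^2\in(0,\beta].
\]
This linear map sends the sectors of $\mathcal{B}$ formed by these lines onto sectors of $\mathcal{B}$, preserves orientation, and multiplies areas by $d$. The two pieces agree at $\theta_v$. Therefore,
\[
F(\theta)=F(0)+d\,\theta \pmod 1,\qquad\theta\in[0,1).
\]
In particular, $F$ is injective and preserves the cyclic order.

The image of $F$ is one arc of length $d$. When $F$ is applied to a family of disjoint arcs, at most one of them is cut in two, namely the one containing $0$. By induction, the image of $F^L$ is a union of at most $L$ arcs of total length $d^L$.

\emph{Step 3: Closing the orbit.} Let $\theta_l$ be the coordinate of the line of $a_l$. The $L+1$ points $\theta_L,\dots,\theta_{2L}$ lie in the image of $F^L$, so two of them are within distance $d^L$ on the circle. Choose $L\le i<j\le2L$ minimizing the distance between $\theta_i$ and $\theta_j$ and, among the minimizers, minimizing $n:=j-i$. Then $n\le L$ and the points $\theta_i,\dots,\theta_{j-1}$ are distinct. The shortest closed arc $J$ joining $\theta_i$ to $\theta_j$, which may be a single point, has length at most $\beta^L$ and contains none of $\theta_{i+1},\dots,\theta_{j-1}$.

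Consider the cyclic permutation $\theta_i\mapsto\theta_{i+1}\mapsto\cdots\mapsto\theta_{j-1}\mapsto\theta_i$. It is obtained by applying $F$ and then moving $\theta_j$ to $\theta_i$ along $J$, so it preserves the cyclic order. If its points are labeled $0,\dots,n-1$ in increasing order in $[0,1)$, it is therefore the addition of some $p\in\{1,\dots,n\}$ modulo $n$. The points in $[0,\theta_v]$ are those with labels smaller than some $m\in\{0,\dots,n\}$. Reading the cycle from the label $0$, we see that
\[
W:=M(\tau(a_{j-1}))\cdots M(\tau(a_i))
\]
equals $W_{n,p,m}$ up to a cyclic shift of its factors. In particular, $\tr W=\tr W_{n,p,m}$.

\emph{Step 4: From area to length.} We use the classical argument bounding the perimeter of a unit ball in a normed plane \cite{thompson}. Let $\gamma$ be the piece of $\partial\mathcal{B}$ over $J$ that starts at $a_i$, parameterized by arc length in the norm $|\cdot|_*$. It ends at a point $a'\in\{a_j,-a_j\}$. Almost everywhere, $\gamma'$ is a unit vector parallel to a supporting line of $\mathcal{B}$ at $\gamma$. Thus, $\mathcal{B}$ lies in the strip $\{s_1\gamma+s_2\gamma':|s_1|\le1\}$, and its chords parallel to $\gamma'$ have $|\cdot|_*$-length at most $2$. It follows that
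\[
\operatorname{area}(\mathcal{B})\le4|\det[\gamma,\gamma']| .
\]
The two opposite sectors over $J$ have total area $\int|\det[\gamma,\gamma']|$, and this area is at most $\beta^L\operatorname{area}(\mathcal{B})$. Hence, the length of $\gamma$ is at most $4\beta^L$, and $|a'-a_i|_*\le4\beta^L$.

\emph{Step 5: The trace.} Choose the sign in $U:=\pm\chi^{-n}W$ so that $Ua_i=a'$. Then $|Uz|_*\le|z|_*$ for all $z$, and $\det U=d^n$. The Cayley--Hamilton theorem gives $Ua'=(\tr U)a'-d^na_i$, that is,
\[
(\tr U-1-d^n)a'=(U-d^nI_2)(a'-a_i).
\]
Taking norms yields $\tr U\ge(1+d^n)(1-4\beta^L)$. Therefore,
\[
|\tr W_{n,p,m}|\ge(\chi^n+\beta^n\chi^{-n})(1-4\beta^L),
\]
and item 2) follows from \eqref{eq:mean}.

\subsection{Proof of Proposition \ref{prop:zero}}\label{app:zero}
Let $\alpha=k_v$, $q=k_gT_M$, $M=M(T_M)$, $\mathbf{1}=[1,1]\T$ and $\ell=\alpha^{-1}[1,-\beta]\T$. Then $\ell\T\mathbf{1}=1$ and
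\begin{equation}\label{eq:M0}
M(0)=\beta I_2+\alpha\mathbf{1}\ell\T,\qquad \ell\T M=\ell\T-(q/\alpha)e_1\T .
\end{equation}
By the Cayley--Hamilton theorem, $w_n=\ell\T M^n\mathbf{1}$. Writing $M^n\mathbf{1}=[x_n,x_{n-1}]\T$, we have $x_{-1}=x_0=1$ and
\begin{equation}\label{eq:wx}
w_{n+1}=w_n-(q/\alpha)x_n,\qquad x_n=\beta x_{n-1}+\alpha w_n .
\end{equation}
In particular, $x_n$ is a convex combination of $w_0,\dots,w_n$. Note that $M$ is Schur for $0<q<2(1+\beta)$. Define
\[
\mathcal{Q}:=\{q>0:\ w_n(q)>-1\text{ for all }n\}.
\]
The inequality for $n=1$ shows that $\mathcal{Q}\subset(0,2\alpha)$, so $M$ is Schur for all $q\in\mathcal{Q}$.

\emph{Step 1: Only the first undershoot matters.} Suppose that there is a first index $\nu\ge1$ with $x_\nu\le0$, and that $w_\nu>-1$. By \eqref{eq:wx}, $1=w_0>\dots>w_\nu$ and $\alpha w_\nu<x_\nu\le0$. Hence, $w_\nu<x_\nu\le0$. For $n\ge0$,
\[
w_{\nu+n}=x_\nu w_n+(w_\nu-x_\nu)x_{n-1},
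\]
because both sides satisfy the recursion in \eqref{eq:w} and agree for $n=0,1$. The two coefficients are nonpositive and sum to $w_\nu$, so $|w_{\nu+n}|\le|w_\nu|\max_{j\le n}|w_j|$. By induction, $|w_n|<1$ for all $n\ge1$, and thus $q\in\mathcal{Q}$.

If no index $\nu$ exists, then $w_n$ is strictly decreasing. In either case, $q\in\mathcal{Q}$ implies $|w_n|<1$ for all $n\ge1$.

\emph{Step 2: A contracting norm for $q\in\mathcal{Q}$.} Since $M$ is Schur and $|w_n|<1$ for $n\ge1$, there is $\gamma>1$ such that $\gamma M$ is Schur and $\gamma^n|w_n|\le1$ for all $n$. Let
\[
|z|_*:=\sup_{n\ge0}\gamma^n|\ell\T M^nz| .
\]
This is a norm, since $\ell\T$ and $\ell\T M$ are linearly independent. One has $|\mathbf{1}|_*=1$ and $|Mz|_*\le\gamma^{-1}|z|_*$. By \eqref{eq:M0},
\[
|M(0)z|_*\le\beta|z|_*+\alpha|\ell\T z|\le|z|_* .
\]
Since $M(\tau)$ is affine in $\tau$, it follows that $|M(\tau)z|_*\le(1-\lambda\tau)|z|_*\le e^{-\lambda\tau}|z|_*$ on $[0,T_M]$, with $\lambda=(1-\gamma^{-1})/T_M$.

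\emph{Step 3: A bad schedule for $q\notin\mathcal{Q}$.} Let $w_n\le-1$. The matrix $\Pi:=w_n^{-1}\mathbf{1}\ell\T M^n$ is a projection that fixes $\mathbf{1}$. Choose a norm for which $\Pi$ and $\mathbf{1}$ have norm one. By \eqref{eq:M0}, $M(0)^j\to\mathbf{1}\ell\T$. We can therefore choose integers $j_i$ and numbers $\varepsilon_i\in(0,T_M]$ such that, with $G_i:=M(\varepsilon_i)^{j_i}M^n$, the matrix $G_i/w_n$ is within $2^{-i-2}$ of $\Pi$ for each $i\ge1$. Expanding the product shows that $w_n^{-i}G_i\cdots G_1$ is within $e^{1/4}-1<\frac12$ of $\Pi$. Hence, $G_i\cdots G_1\mathbf{1}$ has norm at least $\frac12$ for all $i$. Each block $G_i$ contains an interval of length $T_M$, so these blocks define a schedule.

If $w_n<-1$, then $M(\varepsilon)^jM^n$ has an eigenvalue of modulus greater than one for some large $j$ and small $\varepsilon>0$. Repeating this block gives a periodic schedule with an exponentially diverging solution.

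\emph{Step 4: The set $\mathcal{Q}$ is an open interval.} By Steps 2 and 3, $q\in\mathcal{Q}$ exactly when all solutions of \eqref{eq:z} tend to zero for all schedules. This property persists when $T_M$ decreases, so $q\in\mathcal{Q}$ implies $(0,q]\subset\mathcal{Q}$.

For $0<q\le(1-\sqrt\beta)^2$, the eigenvalues $\mu_1,\mu_2$ of $M$ lie in $(0,1)$, and $x_n-\mu_2x_{n-1}=\mu_1^n(1-\mu_2)>0$. Thus, $x_n>0$ and $w_n$ decreases to zero, so $\mathcal{Q}$ is nonempty. Near any point of $\mathcal{Q}$, $M^n\to0$ uniformly in $q$, and only finitely many of the defining inequalities matter. Hence, $\mathcal{Q}$ is open.

It follows that $\mathcal{Q}=(0,q^*)$ for some $q^*\le2\alpha$. By continuity, $w_n(q^*)=-1$ for some $n$, so $q^*$ is the number in the statement. Steps 2 and 3 give item 1) and the first part of item 2). Finally, the nonzero polynomials $1+w_n$ have countably many roots in total. If $k_gT_M>q^*$, there are therefore $q'\in(q^*,k_gT_M)$ and $n$ with $w_n(q')<-1$. Step 3, with $T_M$ replaced by $q'/k_g$, completes item 2).

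\emph{Step 5: Explicit values.} If $\alpha>\frac12$ and $1\le q<2\alpha$, then $x_1=1-q\le0$ and $w_1>-1$. Step 1 gives $q\in\mathcal{Q}$, so $q^*=2\alpha$.

If $0.36\le\alpha\le\frac12$, then $w_2=1-q(2-q)/\alpha$ first equals $-1$ at $q_2=1-\sqrt{1-2\alpha}\le1$. At this point,
\[
x_2=\beta\sqrt{1-2\alpha}-\alpha\le0.64\sqrt{0.28}-0.36<0 .
\]
For $q$ slightly below $q_2$, we thus have $\nu=2$ and $w_2>-1$. Step 1 gives $q^*=q_2$, which proves item 3).

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
We first establish the following alternative. If one of c1)--c3) holds, there are $c,\lambda>0$ such that
\begin{equation}\label{eq:zexp}
\|z_k\|\le ce^{-\lambda(t_k-t_1)}\|z_1\|
\end{equation}
for every schedule. Otherwise, for some schedule a solution of \eqref{eq:z} does not tend to zero.

\emph{Case $k_v\ge1$.} Let $b:=1+\beta\le1$. Under c1), one has $b>0$ and $|b-k_gT_M|<b$. By convexity, there is $c_0>0$ such that $|b-k_g\tau|\le b-c_0\tau$ on $[0,T_M]$. With $m_k:=\max\{|x_k|,|x_{k-1}|\}$ and $|\beta|=1-b$, we obtain
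\begin{align*}
|x_{k+1}|&\le(1-c_0\tau_k)m_k,\\
|x_{k+2}|&\le b|x_{k+1}|+(1-b)|x_k|\le(1-bc_0\tau_k)m_k .
\end{align*}
Thus, $m_{k+1}\le m_k$ and $m_{k+2}\le e^{-bc_0\tau_k}m_k$. Consequently,
\[
m_{k+1}^2\le m_{k+1}m_k\le e^{-bc_0(t_k-t_1)}m_1^2,
\]
which implies \eqref{eq:zexp}. If c1) fails, the characteristic polynomial of $M(T_M)$ takes the value $4-2k_v-k_gT_M\le0$ at $-1$. Then $M(T_M)$ has a real eigenvalue at most $-1$, and we take $\tau_k\equiv T_M$.

\emph{Case $k_v<1$, $T_m>0$.} By Proposition \ref{prop:trace}, c2) is equivalent to $\chi<1$, and a non-convergent solution exists if it fails. Every product of matrices $M(\tau_k)$ is a convex combination of products of $M(T_m)$ and $M(T_M)$ of the same length. Since $t_k-t_1\le(k-1)T_M$, the inequality $\chi<1$ implies \eqref{eq:zexp}.

\emph{Case $k_v<1$, $T_m=0$.} The alternative is given by Proposition \ref{prop:zero}.

Suppose now that c) holds. Since the velocity sampling gaps are at most $T_M$, \eqref{eq:zexp} gives a uniform exponential bound on $(\tilde v,\tilde g)$ at all times. Each $\tilde r_i$, $i\le N$, is multiplied by $1-k_r\in(-1,1)$ at least $\lfloor t/T_r\rfloor$ times in $[0,t]$. Hence, \eqref{eq:zeta} holds, and Proposition \ref{prop:att} gives a). Clearly, a) implies b).

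Suppose that c) fails. Then there is a synchronous schedule for which some solution $\zeta$ does not tend to zero. Indeed, any synchronous schedule will do if $k_r\ge2$, and the alternative above provides one otherwise. For this schedule, the values $\zeta(0)$ with $\zeta(t)\to0$ form a proper linear subspace. The errors therefore fail to converge from almost every initial condition, and b) fails.

\subsection{Proof of Proposition \ref{prop:lmi}}\label{app:lmi}
The plane of the first coordinates of $\tilde v$ and $\tilde g$ is invariant under $\Phi(\tau)$. On this plane, $\Phi(\tau)$ is similar to $M(\tau)$ through a matrix independent of $\tau$. Thus, \eqref{eq:lmi} provides a positive definite quadratic form $V$ on $\mathbb{R}^2$ that strictly decreases under $M(T_m)$ and $M(T_M)$.

1) Identify $\mathbb{R}^2$ with $\mathbb{C}$ so that $V(z)=|z|^2$. Each of the two matrices takes the form $z\mapsto a_1z+a_2\bar z$, with norm $|a_1|+|a_2|<1$, determinant $|a_1|^2-|a_2|^2=\beta$ and trace $2\operatorname{Re}a_1$. Hence, $|a_1|-|a_2|>\beta$ and $|a_2|<k_v/2$. The difference of the two matrices is singular, so its coefficients satisfy $|\Delta a_1|=|\Delta a_2|<k_v$. Its trace $k_g(T_M-T_m)$ is therefore less than $2k_v$.

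2) Normalize $V$ and let $T_m\to0$ along a subsequence. The limit is a nonzero form $V\ge0$ that does not increase under $M(0)$ or $M(T_M)$. Use the notation of Appendix \ref{app:zero}, and let $s=q/\alpha$, $x=e_1\T z$, $w=\ell\T z$ and $y=x-w$. Then $M(0)$ sends $(w,y)$ to $(w,\beta y)$, and $M(T_M)$ sends it to $(w-sx,\beta(y+sx))$.

Iterating $M(0)$ gives $V(w,0)\le V(w,y)$ for all $w,y$. Hence, $V=p_1w^2+p_2y^2$ with $p_1,p_2\ge0$ and $p_3:=p_1+\beta^2p_2>0$. Its increment under $M(T_M)$ is
\[
(s^2p_3-2sp_1)x^2+2sp_3xy-(1-\beta^2)p_2y^2 .
\]
This form is negative semidefinite, so its determinant is nonnegative. This reads
\[
sp_3(p_1+p_2)\le2(1-\beta^2)p_1p_2 .
\]
In particular, $p_1p_2>0$. Since $p_3(p_1+p_2)\ge(1+\beta)^2p_1p_2$, we obtain $s\le2(1-\beta)/(1+\beta)$, which is item 2).

3) We use two facts from \cite{bcr}. A set defined from semialgebraic sets by a first-order formula is semialgebraic. A semialgebraic function on $(0,1)$ is analytic outside a finite set.

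By Theorem \ref{thm:main} and Proposition \ref{prop:zero}, $q^*(\alpha)$ is the supremum of the gains $k_g$ for which c2) holds with $k_v=\alpha$, $T_M=1$ and every $T_m\in(0,1]$. If the set in item 3) were semialgebraic, $q^*$ would thus be analytic on some interval $(0,\alpha_0)$. This interval is covered by the zero sets of the countably many analytic functions $\alpha\mapsto1+w_n(q^*(\alpha))$, where $w_n$ is taken with $k_v=\alpha$. One of them, of index $n$, must vanish identically.

At $q=q^*(\alpha)$, Step 1 of Appendix \ref{app:zero} and continuity give $|w_j|\le1$, and hence $|x_j|\le1$, for all $j$. By \eqref{eq:wx}, $w_n=-1$ then implies $q^*(\alpha)\ge2\alpha/n$ on $(0,\alpha_0)$. On the other hand, for $q=\alpha/n$ and $\alpha\to0$, recursion \eqref{eq:w} gives $w_j\to1-j/n$ for each fixed $j$. Thus, $w_{3n}\to-2$, and $q^*(\alpha)\le\alpha/n$ for small $\alpha$. This is a contradiction.

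\subsection{Proof of Theorem \ref{thm:global}}\label{app:global}
The dynamics of $\zeta$ do not depend on $\sigma_R$. By Appendix \ref{app:main}, condition c) is therefore necessary, and it implies \eqref{eq:zeta}.

Assume c). Let $\xi_j$ be the value assigned to $\xi$ at $t=jT$, and let $\Delta_j:=\tilde R(jT)\exp(-\xi_j^\times)$. By \eqref{eq:B} and \eqref{eq:xi}, $\Delta_j$ maximizes $\tr((Q-E)\Delta)$ over $\Delta\in SO(3)$, with $E=E(jT)$. If a measurement arrives at $jT$, the value of $E$ on either side of the jump may be used. Comparing with $\Delta=I_3$ and using \eqref{eq:KQ}, we obtain
\begin{align*}
2\lambda_m(\bar Q)|\Delta_j|_I^2&\le\tr(Q(I_3-\Delta_j))\\
&\le\tr(E(I_3-\Delta_j))\le\sqrt8\,\|E\|_F|\Delta_j|_I .
\end{align*}
Hence, $\delta_j:=\vartheta(\Delta_j)\le c_3e^{-\lambda jT}\|\zeta(0)\|$ with a uniform constant $c_3$. With $\vartheta_j:=\vartheta(\tilde R(jT))$, we also have $\|\xi_j\|\le\vartheta_j+\delta_j$.

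Between $jT$ and $(j+1)T$, one has $\xi(t)=e^{-k_o(t-jT)}\xi_j$, and integrating \eqref{eq:err} gives $\tilde R(t)=\Delta_j\exp(\xi(t)^\times)$. Therefore,
\begin{equation}\label{eq:angle}
\vartheta(\tilde R(t))\le\delta_j+\|\xi(t)\|\le\delta_j+e^{-k_o(t-jT)}(\vartheta_j+\delta_j).
\end{equation}
In particular, $\vartheta_{j+1}\le e^{-k_oT}\vartheta_j+2\delta_j$. For any $0<\mu<\min\{k_o,\lambda\}$, it follows that
\[
\vartheta_j\le c_4e^{-\mu jT}(\vartheta_0+\|\zeta(0)\|)
\]
with a uniform constant $c_4$. Together with \eqref{eq:zeta}, \eqref{eq:angle} and $2|\tilde R|_I\le\vartheta(\tilde R)\le\pi|\tilde R|_I$, this proves the theorem.

\begin{thebibliography}{99}
\bibitem{wahba} G. Wahba, ``A least squares estimate of satellite attitude,'' \emph{SIAM Review}, vol. 7, 1965.

\bibitem{shuster} M. D. Shuster and S. D. Oh, ``Three-axis attitude determination from vector observations,'' \emph{J. Guidance and Control}, vol. 4, 1981.

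\bibitem{mahony} R. Mahony, T. Hamel, and J.-M. Pflimlin, ``Nonlinear complementary filters on the special orthogonal group,'' \emph{IEEE Trans. Autom. Control}, vol. 53, 2008.

\bibitem{hua} M.-D. Hua, P. Martin, and T. Hamel, ``Velocity-aided attitude estimation for accelerated rigid bodies,'' arXiv:1411.3953, 2014.

\bibitem{martin} P. Martin, I. Sarras, M.-D. Hua, and T. Hamel, ``A global exponential observer for velocity-aided attitude estimation,'' arXiv:1608.07450, 2016.

\bibitem{pitot} M. Nyoba Tchonkeu, S. Berkane, and T. Hamel, ``Pitot-aided attitude and air velocity estimation with almost global asymptotic stability guarantees,'' arXiv:2602.08273, 2026.

\bibitem{khosravian} A. Khosravian, J. Trumpf, R. Mahony, and T. Hamel, ``Recursive attitude estimation in the presence of multi-rate and multi-delay vector measurements,'' in \emph{Proc. American Control Conference}, 2015.

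\bibitem{berkane19} S. Berkane and A. Tayebi, ``Attitude estimation with intermittent measurements,'' \emph{Automatica}, vol. 105, 2019.

\bibitem{WT21} M. Wang and A. Tayebi, ``Nonlinear attitude estimation using intermittent linear velocity and vector measurements,'' arXiv:2109.10872, 2021.

\bibitem{WT23} M. Wang and A. Tayebi, ``Nonlinear attitude estimation using intermittent and multi-rate vector measurements,'' \emph{IEEE Trans. Autom. Control}, 2024; arXiv:2210.11510.

\bibitem{ferrante} F. Ferrante, F. Gouaisbaut, R. G. Sanfelice, and S. Tarbouriech, ``State estimation of linear systems in the presence of sporadic measurements,'' \emph{Automatica}, vol. 73, 2016.

\bibitem{jungers} R. Jungers, \emph{The Joint Spectral Radius: Theory and Applications}. Springer, 2009.

\bibitem{fiacchini} M. Fiacchini and I.-C. Mor\u{a}rescu, ``Constructive necessary and sufficient condition for the stability of quasi-periodic linear impulsive systems,'' \emph{IEEE Trans. Autom. Control}, vol. 61, 2016.

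\bibitem{holcman} D. Holcman and M. Margaliot, ``Stability analysis of second-order switched homogeneous systems,'' \emph{SIAM J. Control Optim.}, vol. 41, 2003.

\bibitem{laskawiec} P. Laskawiec, ``Partial classification of spectrum maximizing products for pairs of $2\times2$ matrices,'' arXiv:2406.16680, 2024.

\bibitem{barabanov} N. E. Barabanov, ``Lyapunov indicator of discrete inclusions. I,'' \emph{Autom. Remote Control}, vol. 49, 1988.

\bibitem{wirth} F. Wirth, ``The generalized spectral radius and extremal norms,'' \emph{Linear Algebra Appl.}, vol. 342, 2002.

\bibitem{berkane18} S. Berkane and A. Tayebi, ``On the design of attitude complementary filters on $SO(3)$,'' \emph{IEEE Trans. Autom. Control}, vol. 63, 2018.

\bibitem{kozyakin07} V. S. Kozyakin, ``Structure of extremal trajectories of discrete linear systems and the finiteness conjecture,'' \emph{Autom. Remote Control}, vol. 68, 2007.

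\bibitem{laurent} M. Laurent and A. Nogueira, ``Rotation number of contracted rotations,'' \emph{J. Modern Dynamics}, vol. 12, 2018.

\bibitem{kozyakin90} V. S. Kozyakin, ``Algebraic unsolvability of problem of absolute stability of desynchronized systems,'' \emph{Autom. Remote Control}, vol. 51, 1990.

\bibitem{thompson} A. C. Thompson, \emph{Minkowski Geometry}. Cambridge University Press, 1996.

\bibitem{bcr} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\end{thebibliography}

\end{document}
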